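# SIMULATING A DENSITY ESTIMATE UNDER CONSTRAINTS: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator given by Musso and Oudjane for their projected kernel estimate consults all $N$ observations for each simulated point. We study the best mean integrated squared error of a generator that knows $n$ linear constraints on the density and reads, on average, $q$ entries of an unprocessed sample. The densities are periodic on $\mathbb R^d$, lie between $1/2$ and $3/2$, and have Hölder smoothness $s>2$ with $s\ge 3d/2$. For $q\ge2$ and $n,q\le N^{d/(2s+d)}$ we find the optimal rate up to a power of $\log N$, and up to a constant when $q\le\sqrt n$ or $q\ge n\log N$. It depends on $q$ through $\min(q\sqrt n,\,q+n)$. Local moment constraints attain this rate. The lower bound holds for any $n$ linear constraints, and for any $n$ bits of information on the density.

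**Résumé.** Nous déterminons, à une puissance de $\log N$ près, l'erreur optimale d'un générateur qui connaît $n$ contraintes linéaires et lit en moyenne $q$ observations. Sous les hypothèses ci-dessus, elle dépend de $q$ à travers $\min(q\sqrt n,\,q+n)$.

*Mathematics Subject Classification.* 62G07, 65C10.

*Keywords and phrases:* Density estimation, Linear constraints, Random variate generation, Minimax lower bound.

## 1. Introduction

A density estimate is often built in order to be simulated. With a non-negative kernel this takes one observation per simulated point, but the mean integrated squared error (MISE) is then of order $N^{-4/5}$ in dimension one [18]. Kernels taking negative values do better [3], and the resulting estimate can be corrected into a density without loss [7, 8]. A priori information can be incorporated by weighting the observations [5, 9]. In [16], Musso and Oudjane treat both questions by an $L^2$-projection on the densities satisfying $n$ linear constraints. For the basic projection they also give an acceptance-rejection generator, whose test involves the whole sample.

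The expense of such a test for signed mixtures is discussed in [6, 17], and [17] improves the acceptance probability by pairing components. Other works preprocess the sample. For example, [20] compresses a minimax estimate into a table that is quickly evaluated, and [21] finds the minimax rate of estimates based on a selected subsample. In [1], lower bounds are proved for data structures that identify a distribution in a given list.

In the present paper, we ask how far the cost of the generator of [16] can be reduced, and how much the constraints can help. We allow any algorithm that reads $q$ observations on average and knows $n$ linear functionals of the density. Over a class of smooth periodic densities bounded away from zero, we find that the two resources multiply. For $q\le\sqrt n$, well-chosen constraints make $q$ readings as useful as $q\sqrt n$ readings. From $q=\sqrt n$ to $q=n$, further readings gain at most a power of $\log N$. We know of no earlier result on how these two resources combine.

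The gain is a birthday effect. To remove bias near an observation, a generator needs a second observation close to it. Cut the space into $n$ blocks. Finding a second point in a *given* block takes about $n$ readings, whereas finding two points in *some* block takes about $\sqrt n$. The block found in the second way has the wrong law, but this can be corrected when the block probabilities are known. The main work is to prove that no other use of $n$ constraints does better.

Section 2 describes the model and states the result. Section 3 constructs the generator. Section 4 proves the lower bound, by showing that the sensitivity matrix of an accurate generator has a large diagonal, nearly low rank, and small rows outside the diagonal. The last section treats Bartlett's kernel, which is the example of [16]. Three lemmas are proved in the Appendix.

## 2. Generators with a priori information

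### 2.1. Formulation of the problem

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix $s>2$ and $L>0$, and put $r=\lceil s\rceil-1$. Let $\mathcal P$ be the set of probability densities $p$ such that
$$
|p-1|\le \tfrac12,\qquad |\partial^\alpha p(x)-\partial^\alpha p(y)|\le L|x-y|^{s-r}\quad\text{for }|\alpha|=r .
$$
By periodicity, the derivatives of order at most $r$ are uniformly bounded on $\mathcal P$. The letters $c,C$ denote positive constants depending only on $(d,s,L)$. Throughout, $N$ exceeds such a constant.

Let $X_1,\dots,X_N$ be i.i.d. with density $p\in\mathcal P$, and let $f_1,\dots,f_n$ be integrable functions chosen in advance. A *generator* is a randomized algorithm that receives the numbers $\int f_kp$. At each step it either reads an entry $X_i$ of its choice, or stops and returns a point $Y\in\mathbb T^d$. Its choices may depend on all that it has seen, and computation is free.

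Let $\tau$ be the number of distinct entries read, and let $\hat g$ be the conditional density of $Y$ given the sample. Independent runs on the same sample produce i.i.d. points from $\hat g$. The *cost* and the *risk* of the generator are
$$
\sup_{p\in\mathcal P}\mathbb E_p\tau\qquad\text{and}\qquad \sup_{p\in\mathcal P}\mathbb E_p\|\hat g-p\|_2^2 .
$$
The loss is infinite if $Y$ has no conditional density in $L^2$. Every estimate that is a probability density has a generator of cost $N$. We do not require $\hat g$ to satisfy the constraints, so the lower bound applies in particular when it does.

### 2.2. The optimal rate

Put $\kappa=d^2+6d+4s$ and
$$
Q=\min(q\sqrt n,\ q+n),\qquad Q^*=\min(q\sqrt n,\ q+n\log N),
$$
$$
\psi=\min\Big\{N^{-\frac4{d+4}}\,n^{-\frac{2(s-2)}{d+4}},\ \ N^{-\frac{4(s+d)}\kappa}\,Q^{-\frac{2d(s-2)}\kappa}\Big\}. \tag{1}
$$

**Theorem 2.1.** *Let $1\le n\le N^{d/(2s+d)}$ and $2\le q\le N^{d/(2s+d)}$.*

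1. *There exist at most $n$ bounded constraint functions, and a generator of cost at most $q$ using them, whose risk is at most $C\psi$.*
2. *Assume $s\ge3d/2$. For any $f_1,\dots,f_n$, every generator of cost at most $q$ has risk at least $c\,(Q/Q^*)^{2s/d}\,\psi$. The same holds if the generator receives, instead of the constraints, the value at $p$ of an arbitrary map $\mathcal P\to\{0,1\}^n$.*

Notice that $1\le Q^*/Q\le\log N$, and that $Q^*\le 2Q$ when $q\le\sqrt n$ or $q\ge n\log N$. In these two ranges the bounds agree up to a constant.

### 2.3. Bandwidth selection

Both proofs use a smoothing bandwidth $h$ and a coarser scale $b$, down to which the bias is corrected. The squared bias is then $h^4b^{2s-4}$ and the variance is $1/(Nh^d)$. They are equal for
$$
h(b)=(Nb^{2s-4})^{-1/(d+4)} .
$$
We have $h(b)\le b$ if and only if $b\ge b_*=N^{-1/(2s+d)}$. The function $\lambda(b)=h(b)^2b^{-d-2}$ is a multiple of a negative power of $b$, and $\lambda(b_*)=N^{d/(2s+d)}\ge Q/2$.

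Define $b_Q$ by $\lambda(b_Q)=Q$. The two terms of (1) are the values of $1/(Nh(b)^d)$ at $b=n^{-1/d}$ and at $b=b_Q$. Hence $b_0=\max\{b_*,\min(n^{-1/d},b_Q)\}$ and $h_0=h(b_0)$ satisfy
$$
h_0\le b_0,\qquad b_0^{-d}\ge n,\qquad h_0^2b_0^{-d-2}\ge Q/2,\qquad h_0^4b_0^{2s-4}=\frac1{Nh_0^d}\asymp\psi. \tag{2}
$$
Since $Q\ge2$, the scale $b_0$ tends to zero as $N\to\infty$, uniformly in $n$ and $q$.

## 3. A generator under local moment constraints

Let $n_*=\binom{r+d}{d}$, and call the numbers $1,\frac12,\frac14,\dots$ *dyadic*. In this section $c_0$ is a small constant, and $h,b$ are dyadic with $h\le c_0b$ and $Nh^d\ge N^{1/(d+4)}$. We assume that
$$
n_*b^{-d}\le n\qquad\text{or}\qquad h^2b^{-d-2}\le c_0Q . \tag{3}
$$
As in [10, 12], the bias of a non-negative kernel will be reduced by weighting the observations. The weights will be simulated without being computed.

### 3.1. Choice of the weights

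Let $U_h$ be the uniform density on $[-h/2,h/2]^d$. On polynomials of degree at most $r$, convolution with $U_h$ is the identity plus a nilpotent differential operator with no term of order less than two. Its inverse is therefore $I+\mathcal D$, where
$$
\mathcal D=\sum_{2\le|\alpha|\le r}\gamma_\alpha h^{|\alpha|}\partial^\alpha
$$
and the $\gamma_\alpha$ do not depend on $h$. Taylor's formula gives
$$
|U_h*(p+\mathcal Dp)-p|\le Ch^s. \tag{4}
$$
So we want weights close to $1+\mathcal Dp/p$.

For dyadic $t\ge h$, let $p_t$ be the $L^2$-projection of $p$ on the functions that are polynomials of degree at most $r$ on each dyadic cube of side $t$. Derivatives are taken inside the cubes. Subtracting a Taylor polynomial and rescaling, we get
$$
|p_t-p|\le Ct^s,\qquad |\mathcal Dp_t-\mathcal Dp|\le Ch^2t^{s-2}. \tag{5}
$$
If $I$ is the cube of side $t$ containing $x$, then
$$
p_t(x)=t^{-d}\int_IK^0_t(x,x')p(x')\,dx',\qquad \mathcal Dp_t(x)=h^2t^{-d-2}\int_IK^1_t(x,x')p(x')\,dx', \tag{6}
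$$
with kernels that are bounded by $C$ and do not depend on $p$.

Our constraints are the moments $\int_Bx^\alpha p$, $|\alpha|\le r$, on the dyadic cubes $B$ of some side $\ell$, called *blocks*. There are $n_0=\ell^{-d}$ blocks and $n_*n_0$ constraints. They determine $p_\ell$ and the probabilities $\pi_B=\int_Bp$. We choose $\ell$ and an intermediate scale $b_1$ as follows.

- **Case 1:** $n_*b^{-d}\le n$. Take $\ell=b_1=b$.
- **Case 2:** Case 1 fails, and $n<n_*$ or $q\ge n$. Then $Q\le Cq$. Take $b_1=b$ and use no constraint.
- **Case 3:** otherwise. Then $Q\le2n$. Take the smallest dyadic $\ell$ with $n_*\ell^{-d}\le n$, so that $\ell>b$ and $n_0\asymp n$. Let $b_1$ be the largest dyadic number not exceeding $\min(\ell,\ b\,n_0^{1/(2d+4)})$.

In all cases $b\le b_1\le b^{1/2}$. In Case 3 we also have $b_1\le\ell$ and $\ell b_1\le b$.

Let $\bar p(x)$ be the average of $p$ on the cube of side $b_1$ containing $x$. With $m=\lceil2s\rceil$, put
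$$
\rho_1=\frac{\mathcal Dp_{b_1}}{\bar p}\sum_{j=0}^{m-1}\Big(1-\frac{p_{b_1}}{\bar p}\Big)^j .
$$
In Cases 1 and 2 put $\rho_2=0$. In Case 3 the functions $\check p=\max(p_\ell,\frac12)$ and $\rho_0=\mathcal Dp_\ell/\check p$ are known, and we put
$$
\rho_2=\frac{\mathcal D(p_b-p_{b_1})-\rho_0\,(p_b-p_{b_1})}{\check p}.
$$

**Proposition 3.1.** *The function $\rho=\rho_1+\rho_2$ satisfies $|\rho|\le Ch^2$ and $|p\rho-\mathcal Dp|\le Ch^2b^{s-2}$.*

*Proof.* We have $|\mathcal Dp_{b_1}|\le Ch^2$ and $|1-p_{b_1}/\bar p|\le Cb_1\le Cb^{1/2}$. Hence $|\rho_1|\le Ch^2$, and summing the geometric series gives $p_{b_1}\rho_1=\mathcal Dp_{b_1}+O(h^2b^s)$. By (5),
$$
p\rho_1-\mathcal Dp=\rho_1(p_b-p_{b_1})-\mathcal D(p_b-p_{b_1})+O(h^2b^{s-2}). \tag{7}
$$
This settles Cases 1 and 2.

In Case 3, (5) and (7) show that $\rho_0$ and $\rho_1$ are both within $Ch^2\ell^{s-2}$ of $\mathcal Dp/p$, and that $|\rho_2|\le Ch^2b_1^{s-2}$. Adding $p\rho_2$ to (7) gives
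$$
p\rho-\mathcal Dp=(\rho_1-\rho_0)(p_b-p_{b_1})+(p-\check p)\rho_2+O(h^2b^{s-2}).
$$
The first two terms are $O(h^2(\ell b_1)^{s-2})$, and $\ell b_1\le b$. □

### 3.2. Simulation of the weights

Call the first $N_1=\lfloor N/2\rfloor$ observations *seeds*, and the others *companions*. All draws below are uniform and with replacement. Each of the next two procedures either proposes a seed or proposes nothing.

**Procedure I (search for neighbours).** Draw a seed $x$. If constraints are used and $b_1=\ell$, compute $V=\rho_1(x)$ from them. Otherwise, draw companions until $m$ of them, $x'_0,\dots,x'_{m-1}$, have fallen in the cube of side $b_1$ containing $x$, and set
$$
V=\frac{h^2}{b_1^2}\,K^1_{b_1}(x,x_0')\sum_{j=0}^{m-1}\prod_{l=1}^j\big(1-K^0_{b_1}(x,x_l')\big).
$$
Propose $x$ with probability $\frac12+V/\eta_1$, where $\eta_1=Ch^2/b_1^2$ is a bound for $2|V|$. If the cube turns out to contain no companion, propose nothing.

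The second procedure is used only in Case 3. By (6), for $x$ in a block $B$,
$$
\rho_2(x)=\int_B\Gamma(x,x')p(x')\,dx',\qquad |\Gamma|\le Ch^2b^{-d-2},
$$
and the kernel $\Gamma$ is known from the constraints. Put $k_0=\sqrt{n_0}/5$ and
$$
a_B=(1-e^{-k_0\pi_B})^2,\qquad \nu_B=a_B\prod_{B'\ne B}(1-a_{B'}).
$$
These numbers are known too. Since $c/n_0\le a_B\le 9/(100n_0)$, there is a constant $c_1>0$ with $\nu_B\ge c_1\pi_B$. Let $\eta_2=Ch^2b^{-d-2}/n_0$ be a bound for $2\pi_B|\Gamma|/c_1$. In Cases 1 and 2, let $\eta_2=0$.

**Procedure II (search for a coincidence).** Draw a Poisson$(k_0)$ number of seeds and, independently, a Poisson$(k_0)$ number of companions. Propose nothing unless exactly one block $B$ receives points of both kinds. In that event, let $x$ and $x'$ be the first seed and the first companion drawn in $B$, and propose $x$ with probability
$$
\frac{c_1\pi_B}{\nu_B}\Big(\frac12+\frac{\pi_B\Gamma(x,x')}{c_1\eta_2}\Big).
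$$

We have $\eta_1\le Cc_0^2$. In Case 3, (3) gives $\eta_2\le Cc_0Q/n\le 2Cc_0$. So $\eta_1+\eta_2\le1$ for small $c_0$.

**Algorithm 3.2.** *(Generator under constraints)*

1. *Run Procedure I with probability $\eta_1$, Procedure II with probability $\eta_2$, and neither otherwise.*
2. *If a seed has been proposed, call it $x$. Else draw a seed $x$.*
3. *Return $Y=x+\xi$, where $\xi\sim U_h$.*

### 3.3. Cost and error estimation

**Proposition 3.3.** *For $c_0$ small enough, Algorithm 3.2 has cost at most $q$ and risk at most $C\big(h^4b^{2s-4}+1/(Nh^d)\big)$.*

*Proof.* Let $\mathcal E$ be the event that, both among the seeds and among the companions, the frequency of every dyadic cube of side $h$ is within a factor 2 of its probability. The same then holds for the larger dyadic cubes. By Chernoff's bound,
$$
\mathbb P(\mathcal E^c)\le4h^{-d}e^{-cNh^d}\le N^{-3}.
$$
Since $\tau\le N$ and $\|\hat g\|_2^2\le h^{-d}\le N$, the event $\mathcal E^c$ adds $O(N^{-2})$ to the cost and to the risk.

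*Cost.* On $\mathcal E$, the search in Procedure I contributes at most $C\eta_1b_1^{-d}\le Ch^2b_1^{-d-2}$ readings on average. In Case 2 this is at most $Cc_0q$. In Case 3 a search takes place only if $b_1<\ell$. Then $b_1\ge b\,n_0^{1/(2d+4)}/2$, so the contribution is at most $Cc_0Q/\sqrt n\le Cc_0q$. Procedure II contributes at most $2\eta_2k_0\le Cc_0Q/\sqrt n\le Cc_0q$. The cost is thus at most $1+Cc_0q+O(N^{-2})\le q$.

*The simulated weights.* Let $w_i/N_1$ be the probability, given the sample, that the seed $X_i$ is proposed in step 1. Let $\bar w$ be the mean of the $w_i$. Then
$$
\hat g=\frac1{N_1}\sum_{i\le N_1}(1+w_i-\bar w)\,U_h(\cdot-X_i). \tag{8}
$$
Let $\hat\rho_1$ and $\hat\rho_2$ be obtained from $\rho_1$ and $\rho_2$ by replacing the conditional means of $K^0_{b_1}$, $K^1_{b_1}$ and $\pi_B\Gamma$ by their averages over the companions in the relevant cube or block. Let $\hat\pi_B$ and $\hat\pi'_B$ be the frequencies of $B$ among seeds and among companions. Define $\hat\nu_B$ like $\nu_B$, from $\hat a_B=(1-e^{-k_0\hat\pi_B})(1-e^{-k_0\hat\pi_B'})$.

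The Poisson counts of the blocks are independent. Hence, on $\mathcal E$ and for $X_i\in B$,
$$
w_i=\frac{\eta_1}2+\hat\rho_1(X_i)+\Theta_B\Big(\frac{c_1\eta_2}2+\hat\rho_2(X_i)\Big),\qquad \Theta_B=\frac{\hat\nu_B\,\pi_B}{\nu_B\,\hat\pi_B},
$$
where the last term is present only in Case 3.

The functions $\hat\rho_j$ are fixed polynomials in averages of bounded variables. On $\mathcal E$, each average has at least $cNh^d$ terms. Conditioning on the seeds and on the number of terms gives
$$
\mathbb E\big[(\hat\rho_j-\rho_j)^2(X_i);\ \mathcal E\big]\le \frac C{Nh^d}.
$$

Next, put $\Delta_B=|\hat\pi_B/\pi_B-1|+|\hat\pi'_B/\pi_B-1|$, so that $\mathbb E\Delta_B^2\le Cn_0/N\le C/(Nh^d)$. On $\mathcal E$ we have $\Delta_B\le2$ and $\hat a_B\le9/(25n_0)$. Since $\log(1-e^{-x})$ is a 1-Lipschitz function of $\log x$, we also have $|\log(\hat a_B/a_B)|\le2\Delta_B$. Therefore
$$
|\Theta_B-1|\le C\Delta_B+\frac C{n_0}\sum_{B'}\Delta_{B'} .
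$$
Using $\hat\pi_B\le3/n_0$, and writing $w_*=(\eta_1+c_1\eta_2)/2$, we obtain
$$
\mathbb E\Big[\frac1{N_1}\sum_{i\le N_1}\big(w_i-w_*-\rho(X_i)\big)^2;\ \mathcal E\Big]\le\frac C{Nh^d}. \tag{9}
$$

*Risk.* On $\mathcal E$, the unweighted estimate $\hat p=N_1^{-1}\sum_iU_h(\cdot-X_i)$ is bounded by $C$. The Cauchy–Schwarz inequality then gives, for any reals $\zeta_i$,
$$
\Big\|\frac1{N_1}\sum_i\zeta_iU_h(\cdot-X_i)\Big\|_2^2\le \frac C{N_1}\sum_i\zeta_i^2 .
$$
The constant $w_*$ cancels in (8). So by (9) we may replace $w_i$ by $\rho(X_i)$, at the price of $C/(Nh^d)$.

The resulting function is $\hat f-\hat p\int(\hat f-p)$, where $\hat f=N_1^{-1}\sum_i(1+\rho(X_i))U_h(\cdot-X_i)$. On $\mathcal E$, its distance to $p$ is at most $C\|\hat f-p\|_2$. The integrated variance of $\hat f$ is at most $C/(Nh^d)$. Its bias is at most $Ch^2b^{s-2}$, by (4) and Proposition 3.1. □

*Proof of Theorem 2.1 (1).* Take $b$ dyadic between $n_*^{1/d}b_0$ and $2n_*^{1/d}b_0$, and $h$ dyadic between $c_0h(b)/2$ and $c_0h(b)$. Then $h\le c_0b$. Either $b\ge(n_*/n)^{1/d}$ or $b\ge b_Q$, so (3) holds. By (2), $Nh^d\ge cN^{4/(d+4)}$, and Proposition 3.3 gives a risk at most $C\psi$. □

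## 4. Lower bound in the general case of $n$ constraints

Assume $s\ge3d/2$. Fix a generator with cost at most $q$ and risk $R<\infty$. Let $b$ and $h\le b/3$ be reciprocals of integers, and put
$$
M=b^{-d},\qquad \varepsilon=h^2/b^2,\qquad \delta=\sqrt R\,b^{-s}+q/M .
$$
We assume $2M\le N$ and $n\le c_2M$, where $c_2$ is a small constant.

### 4.1. The sensitivity matrix of a generator

Cut the torus into cubes $I_1,\dots,I_M$ of side $b$. The *core* $I_z'$ is the cube of side $b/2$ concentric with $I_z$. On $I_z$ we use the centred coordinate $\xi\in[-\frac12,\frac12]^d$, scaled by $b$. Fix a smooth function $0\le\chi\le1$, supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac14,\frac14]^d$.

Let $P_0,\dots,P_{d+1}$ be the polynomials $1,\xi_1,\dots,\xi_d,|\xi|^2/d$. For each of the $D=(d+2)M$ indices $j=(z,l)$, put
$$
u_j=\mathbf 1_{I'_z}\,P_l(\xi),\qquad v_j=\mathbf 1_{I_z}\,\chi(\xi)P_l(\xi).
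$$
For $w\in\mathbb R^D$ write $v_w=\sum_jw_jv_j$ and $\varphi_w=v_w-\int v_w$. With $|w|$ the Euclidean norm,
$$
\|v_w\|_\infty\le C|w|_\infty,\qquad \Big|\int v_w\Big|\le\|v_w\|_2\le C|w|/\sqrt M. \tag{10}
$$
Take $a=cb^s$ with $c$ small. Then, for all $\theta\in[-1,1]^D$, the density $p_\theta=1+a\varphi_\theta$ belongs to $\mathcal P$, and $a\|v_\theta\|_\infty\le1/16$.

We select a set $\mathcal A$ of parameters on which the a priori information is constant. For linear constraints, $\mathcal A$ is the set of $\theta\in[-1,1]^D$ such that $\int f_k\varphi_\theta=0$ for all $k$. For $n$ bits, $\mathcal A$ is a largest subset of $\{-1,1\}^D$ on which the bits are constant. From now on the generator is run with this information. Fix $\theta^0\in\mathcal A$ and write $p_0=p_{\theta^0}$. Expectations without a subscript are taken under $p_0$.

List the observations as $Z_1,\dots,Z_N$: first those that are read, in the order of reading, and then the others. Each index is chosen before its value is seen, so the $Z_i$ are i.i.d. and independent of the randomness of the generator. In the filtration generated by this randomness and the $Z_i$, the variable $\tau$ is a stopping time and $Y$ is known at time $\tau$. Put
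$$
S(w)=\sum_{i\le\tau}\frac{\varphi_w(Z_i)}{p_0(Z_i)} .
$$
The *sensitivity matrix* $J$ is the $D\times D$ matrix whose rows $J_j$ are defined by
$$
J_j\cdot w=M\Big(\mathbb E[u_j(Y)S(w)]-\int u_j\varphi_w\Big). \tag{11}
$$

**Proposition 4.1.** *There is an orthogonal projection $\Pi$ of $\mathbb R^D$, with kernel of dimension at most $Cn$, such that $\sum_j|\Pi J_j|^2\le CM\delta^2$.*

*Proof.* For $\theta\in\mathcal A$, let $e(\theta)$ be the vector with coordinates $M\big(\mathbb E_{p_\theta}u_j(Y)-\int u_jp_\theta\big)$. The Cauchy–Schwarz inequality on each cube gives $|e(\theta)|^2\le CMR$.

Put $\sigma=(p_\theta-p_0)/p_0$, so that $|\sigma|\le\min(\frac12,Ca)$. The likelihood ratio at time $\tau$ is $\mathcal L=\prod_{i\le\tau}(1+\sigma(Z_i))$. The variable
$$
W=\mathcal L-1-\sum_{i\le\tau}\sigma(Z_i)
$$
has mean zero. Since $\mathcal L-1\ge\log\mathcal L$, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have $W\ge-\sum_{i\le\tau}\sigma(Z_i)^2$. Wald's identity therefore gives $\mathbb E|W|\le Cqa^2$.

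With $u=(u_j)_j$, a vector of bounded norm, we have
$$
e(\theta)-e(\theta^0)=aJ(\theta-\theta^0)+M\,\mathbb E[u(Y)W].
$$
Consequently
$$
|J(\theta-\theta^0)|\le C\sqrt M\,\big(\sqrt R/a+\sqrt M\,qa\big)\le C\sqrt M\,\delta .
$$
The last step uses $s\ge3d/2$.

By Lemma 1 in Appendix A, some random element of $\mathcal A$ has a covariance matrix that dominates $\Pi/16$, with $\Pi$ as in the statement. Averaging the square of the last inequality over this element gives the result. □

### 4.2. Upper bound for the diagonal

Let $k=\lceil Cn\rceil$ bound the dimension of $\ker\Pi$, and put $T=\lfloor M/(4k)\rfloor\asymp M/n$. Lemma 2 in Appendix A gives a set $\mathcal S$ of at most $M/2$ indices with the following property. For each $j\notin\mathcal S$ there is a vector $\gamma_j$, supported on $\mathcal S$, such that
$$
\mathbf e_j-\gamma_j\in\operatorname{range}\Pi,\qquad |\gamma_j|_\infty\le1/T,\qquad|\gamma_j|^2\le1/T. \tag{12}
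$$
Here $\mathbf e_j$ is the $j$-th basis vector.

Call $z$ *good* if none of the indices $(z,l)$ lies in $\mathcal S$. The union $\Omega$ of the good cores has volume at least $2^{-d-1}$. We measure the diagonal of $J$ by
$$
\beta=\frac1M\sum_{z\text{ good}}\ \max_{l,l'}\,|J_{(z,l),(z,l')}| .
$$
A matrix of low rank with small off-diagonal entries must have a small diagonal; see [2]. The next proposition follows this principle. The off-diagonal part is controlled by the rarity of coincidences among the observations read.

**Proposition 4.2.** *For $c_2$ small enough, $\beta\le C\big(Q^*/M+\sqrt R\,b^{-s}\big)$.*

*Proof.* For good $z$, let $j(z),j'(z)$ be indices attaining the maximum in $\beta$, and write $\gamma^z=\gamma_{j'(z)}$. By (12),
$$
|J_{j(z),j'(z)}|\le|J_{j(z)}\cdot\gamma^z|+2|\Pi J_{j(z)}| .
$$
The function $v_{\gamma^z}$ vanishes on the good cubes. So on these cubes (10) gives $|\varphi_{\gamma^z}|\le C(TM)^{-1/2}\le C\sqrt n/M$. For $Y\in\Omega$, let $z(Y)$ be the index of its cube. Summing over $z$, and using (11) and Proposition 4.1, we get
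$$
\beta\le\Xi+C\sqrt n/M+C\delta,\qquad\text{where }\ \Xi=\mathbb E\big[\,|S(\gamma^{z(Y)})|;\ Y\in\Omega\,\big]. \tag{13}
$$
We bound $\Xi$ in two ways.

*First bound.* By (10) and (12), for small $c$ the functions $\pm cT\varphi_{\gamma^z}/p_0$ are bounded by 1. Under $p_0$ they are centred and have variance at most $CT/M$. Lemma 3 (a) gives
$$
\Xi\le C\Big(\frac{\log(2M)}T+\frac qM\Big)\le C\,\frac{n\log N+q}M. \tag{14}
$$

*Second bound.* On $I_z$ we have $p_0=\omega+av_{\theta^0}$, where $\omega=1-a\int v_{\theta^0}>0$. Hence there is a vector $w^z$, of bounded norm and supported on the indices $(z,l)$, such that
$$
v_{w^z}=\mathbf 1_{I_z}\,\big(p_0-\omega(1-\chi)\big).
$$
This function is at most $p_0$ everywhere, and equals $p_0$ on the core $I'_z$.

Choose a constant $c_3>0$ such that $c_3\sqrt T\,\|v_{\gamma^z}\|_\infty\le\frac12$ for all good $z$. Consider the at most $2M$ vectors $w=w^z\pm c_3\sqrt T\gamma^z$. Their norms are bounded. The two parts of $v_w$ have disjoint supports, so $v_w\le p_0$. By (10), the centred functions $\varphi_w/p_0$ are at most $1+C/\sqrt M$ and have variance at most $C/M$. Dividing them by $1+C/\sqrt M$ and applying Lemma 3 (b), we get
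$$
\mathbb E\max_{z\text{ good}}\Big(S(w^z)+c_3\sqrt T\,|S(\gamma^z)|-1\Big)^+\le\frac{Cq}{\sqrt M}.
$$
Taking $z=z(Y)$ on the event $Y\in\Omega$ gives
$$
\mathbb E\big[S(w^{z(Y)});\ Y\in\Omega\big]+c_3\sqrt T\,\Xi\le\mathbb P(Y\in\Omega)+\frac{Cq}{\sqrt M}. \tag{15}
$$
The first terms on the two sides nearly cancel. Indeed $\mathbb P(Y\in\Omega)\le\int_\Omega p_0+\sqrt R$, while by (11)
$$
\mathbb E\big[S(w^{z(Y)});\ Y\in\Omega\big]=\sum_{z\text{ good}}\Big(\int_{I_z'}\varphi_{w^z}+\frac{J_{(z,0)}\cdot w^z}M\Big)\ge\int_\Omega p_0-\frac CM-C\beta .
$$
So (15) yields
$$
\Xi\le C\sqrt{n/M}\,\big(\beta+q/\sqrt M+\sqrt R\big).
$$
Insert this in (13). Since $n\le c_2M$, the term in $\beta$ is absorbed by the left side, and $\beta\le C(q\sqrt n/M+\delta)$. Inserting (14) instead gives $\beta\le C((q+n\log N)/M+\delta)$. The smaller of these two bounds gives the result. □

### 4.3. Lower bound for the diagonal

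A generator with small variance must move away from the points that it reads. We measure this with Korovkin's quadratic test functions for positive operators [13].

**Proposition 4.3.** *We have $\varepsilon\le C\big(\beta+q/M+\varepsilon\sqrt{Nh^dR}\,\big)$.*

*Proof.* Define a positive measure $\mu$ on $\mathbb T^d\times\mathbb T^d$ by
$$
\mu(F)=\mathbb E\sum_{i\le\tau}\frac{F(Y,Z_i)}{p_0(Z_i)} .
$$
By Wald's identity, its total mass is $\mathbb E\tau\le q$.

For $y$ in a good core $I'_z$ and $x\in I_z$, with local coordinates $\zeta$ and $\xi$, put
$$
G(y,x)=\chi(\xi),\qquad F(y,x)=\chi(\xi)\,|\xi-\zeta|^2 .
$$
Put $F=G=0$ elsewhere. Both are sums, over the good $z$, of fixed linear combinations of the products $u_{(z,l)}(y)v_{(z,l')}(x)$. By (11),
$$
\mu(u_j\otimes v_{j'})-\int u_jv_{j'}=\frac{J_{jj'}}M+\Big(\int v_{j'}\Big)\Big(\mu(u_j\otimes1)-\int u_j\Big).
$$
We have $|\int v_{j'}|\le1/M$, $F(x,x)=0$ and $G(x,x)=\mathbf 1_\Omega(x)$. Summing therefore gives
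$$
\mu(F)\le C(\beta+q/M),\qquad \mu(G)\ge2^{-d-1}-C(\beta+q/M). \tag{16}
$$

Now cut the torus into cubes $I$ of side $h$, and let $3I$ be the concentric cube of side $3h$. Put $H(y,x)=\sum_I\mathbf 1_I(y)\mathbf 1_{3I}(x)$ and
$$
\Sigma_I=\sum_{i\le N}\frac{\mathbf 1_{3I}(Z_i)-(3h)^d}{p_0(Z_i)} .
$$
The variable $\Sigma_I$ is a centred function of the sample, with variance at most $CNh^d$. By optional stopping, and then by conditioning on the sample,
$$
\mu(H)=(3h)^d\,\mathbb E\tau+\sum_I\mathbb E[\mathbf 1_I(Y)\Sigma_I]=(3h)^d\,\mathbb E\tau+\sum_I\mathbb E\Big[\Sigma_I\int_I(\hat g-p_0)\Big].
$$
We have $\sum_I\mathbb E\Sigma_I^2\le CN$ and $\sum_I\mathbb E\big(\int_I(\hat g-p_0)\big)^2\le h^dR$. Hence
$$
\mu(H)\le Cq/M+C\sqrt{Nh^dR}. \tag{17}
$$
Where $H=0$, the points $x$ and $y$ are at distance at least $h$. Where $H=1$, we have $G\le H$. So $F\ge\varepsilon(G-H)$ everywhere. Integrating against $\mu$ and using (16) and (17) ends the proof. □

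*Proof of Theorem 2.1 (2).* Propositions 4.2 and 4.3 give
$$
\varepsilon\le C\big(Q^*/M+\sqrt R\,b^{-s}+\varepsilon\sqrt{Nh^dR}\,\big). \tag{18}
$$
Let $t=c_4(Q/Q^*)^{1/d}$. Choose reciprocals of integers $b\in[tb_0/2,\,tb_0]$ and $h\in[th_0/12,\,th_0/6]$. By (2),
$$
h\le b/3,\qquad M\ge c_4^{-d}n,\qquad \varepsilon M\ge c\,c_4^{-d}Q^* .
$$
Fix $c_4$ so small that $n\le c_2M$ and $CQ^*/M\le\varepsilon/3$ in (18). Since $M\le CN^{d/(2s+d)}\log N$, we also have $2M\le N$. One of the last two terms of (18) is then at least $\varepsilon/3$. By (2),
$$
R\ge c\min\Big(h^4b^{2s-4},\ \frac1{Nh^d}\Big)\ge c\,t^{2s}\psi .\qquad\square
$$

## 5. The case of Bartlett's kernel

Take $d=1$ and $s=4$. Then
$$
\psi=\min\big\{(Nn)^{-4/5},\ N^{-20/23}Q^{-4/23}\big\}.
$$
Since $Q\ge\sqrt n$, the second term is the smaller one whenever $n\le N^{4/41}$. For such $n$, the best risk is as follows.

| Mean number of readings | Best risk | Precision |
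|---|---|---|
| $2\le q\le\sqrt n$ | $N^{-20/23}(q\sqrt n)^{-4/23}$ | constant factor |
| $\sqrt n\le q\le n\log N$, $q\ge2$ | $N^{-20/23}\,n^{-4/23}$ | power of $\log N$ |
| $n\log N\le q\le N^{1/9}$ | $N^{-20/23}\,q^{-4/23}$ | constant factor |

The theorem also limits any replacement for the generator of [16].

**Corollary 5.1.** *Let $f_1,\dots,f_n\in L^2(\mathbb T)$. Let $g^*$ be the $L^2$-projection of Bartlett's estimate, with bandwidth $N^{-1/9}$, on the probability densities $g$ such that $\int f_kg=\int f_kp$ for all $k$. If a generator of cost $q$ simulates $g^*$ exactly, then $q+n\log N\ge cN^{1/9}$.*

*Proof.* The projection is on a closed convex set containing $p$. So the risk of $g^*$ is at most that of Bartlett's estimate, which is $O(N^{-8/9})$. Put $q'=q+n\log N$ and $x=q'N^{-1/9}$. If $x\le1$, Theorem 2.1 (2) with budget $q'$ gives a risk at least $cN^{-8/9}x^{-4/23}$. Hence $x\ge c$. □

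The results leave open the exact logarithmic factor between $q=\sqrt n$ and $q=n\log N$, and the lower bound for $s<3d/2$. The upper bound is proved only for densities bounded away from zero. Finally, the a priori information concerns $p$: a table computed beforehand from the same sample, as in [20], is outside the model.

## Appendix A

### A.1. Lemma 1

*Let $n\ge1$. Let $\mathcal A$ be the intersection of $[-1,1]^D$ with a linear subspace of codimension at most $n$, or a subset of $\{-1,1\}^D$ with at least $2^{D-n}$ elements. Then some random element of $\mathcal A$ has a covariance matrix with at most $Cn$ eigenvalues below $1/16$.*

The projection $\Pi$ of Proposition 4.1 is the projection on the span of the other eigenvectors.

*Proof.* In the first case we use the walk of Lovett and Meka [15]. Start a Brownian motion $\theta_t$ at 0 in the subspace. When a coordinate reaches $\pm1$, freeze it, and continue in the directions of the subspace that leave the frozen coordinates unchanged. Let $\Pi_t$ be the projection on these directions, and $E_t$ the projection on the unfrozen coordinates. Then $E_t-\Pi_t$ is a projection of rank at most $n$.

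Each coordinate has second moment at most $t$, so it is frozen with probability at most $t$. Therefore
$$
\operatorname{Cov}(\theta_{1/4})=\int_0^{1/4}\mathbb E\Pi_t\,dt\ \succeq\ \frac3{16}I-\int_0^{1/4}\mathbb E(E_t-\Pi_t)\,dt .
$$
The last integral is a non-negative matrix of trace at most $n/4$. It has at most $2n$ eigenvalues above $1/8$, and the min-max principle concludes.

In the second case take $\theta$ uniform on $\mathcal A$. Let $P$ be the projection on the eigenvectors of its covariance with eigenvalue below $1/16$, and suppose that its rank $k$ is positive. With $y=P\,\mathbb E\theta$, Markov's inequality gives $\mathbb P(|P\theta-y|<\sqrt k/2)\ge3/4$.

On the other hand, let $\xi$ be uniform on $\{-1,1\}^D$. By [19, Corollary 2.4], for every non-zero matrix $A$ and every vector $y$,
$$
\mathbb P\big(|A\xi-y|<\tfrac12\|A\|_{\rm HS}\big)\le2\exp\big(-c\|A\|_{\rm HS}^2/\|A\|^2\big).
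$$
Taking $A=P$ gives $\frac34\,2^{-n}\le2e^{-ck}$, so $k\le Cn$. □

### A.2. Lemma 2

*Let $\mathcal V\subset\mathbb R^D$ be a subspace of codimension at most $k$, where $k,T\ge1$ are integers with $2kT\le D$. There is a set $\mathcal S$ of $2kT$ indices such that, for each $j\notin\mathcal S$, some $\gamma_j$ supported on $\mathcal S$ satisfies $\mathbf e_j-\gamma_j\in\mathcal V$, $|\gamma_j|_\infty\le1/T$ and $|\gamma_j|^2\le1/T$.*

*Proof.* We first recall the existence of volumetric spanners [4, 11]. Among finitely many vectors of $\mathbb R^k$, at least $2k$ in number, one can choose $2k$ such that each of the others is a combination of them with a coefficient vector of norm at most 1.

To see this, work in the span of the vectors, and choose the $2k$ that maximize the determinant of $G_0=\sum a_ia_i^\top$. For another vector $a$, put $G=G_0+aa^\top$. Removing one of these $2k+1$ vectors, say $a'$, multiplies $\det G$ by $1-a'^\top G^{-1}a'$. The numbers $a'^\top G^{-1}a'$ have sum at most $k$, and by maximality the one attached to $a$ is the smallest. So $a^\top G^{-1}a\le\frac12$, which is equivalent to $a^\top G_0^{-1}a\le1$. The last quantity is the least squared norm of a coefficient vector for $a$.

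Now write $\mathcal V$ as the kernel of a $k\times D$ matrix. Extract $T$ spanners in succession, each from the columns not yet extracted, and let $\mathcal S$ be their union. Every remaining column has $T$ representations, with disjoint supports and norms at most 1. Take their average for $\gamma_j$. □

### A.3. Lemma 3

*Let $Z_1,Z_2,\dots$ be i.i.d. and adapted to a filtration, each independent of the past, and let $\tau$ be a bounded stopping time. Let $t_1,\dots,t_K$ be functions with $t_j\le1$, $\mathbb Et_j(Z_1)=0$ and $\mathbb Et_j(Z_1)^2\le\sigma^2$. Put $S_{j,k}=\sum_{i\le k}t_j(Z_i)$. Then*
$$
\text{(a)}\ \ \mathbb E\max_jS_{j,\tau}\le\log K+\sigma^2\,\mathbb E\tau,\qquad\quad\text{(b)}\ \ \mathbb E\max_j(S_{j,\tau}-1)^+\le6\sqrt K\,\sigma^2\,\mathbb E\tau .
$$

Part (a) is standard. Part (b) expresses the birthday effect: a sum can exceed 1 only if at least two observations contribute to it.

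*Proof.* (a) Since $e^x\le1+x+x^2$ for $x\le1$, the process $\sum_j\exp(S_{j,k}-\sigma^2k)$ is a supermartingale starting at $K$. Stop it at $\tau$ and apply Jensen's inequality.

(b) Let $\phi(x)=((x-1)^+)^2$ and $t=t_j(Z_1)$. We claim that
$$
\mathbb E\phi(x+t)\le\phi(x)+\sigma^2x^2\qquad\text{for all }x\in\mathbb R .
$$
For $x\ge1$ this follows from Taylor's formula, because $\phi'$ is 2-Lipschitz. For $x<1$, the inequality $(1-x)(1-t)\ge0$ gives $x+t-1\le xt$, so $\phi(x+t)\le x^2t^2$.

Put $\Phi_k=\sum_j\phi(S_{j,k})$ and $A_k=\sigma^2\sum_{i<k}\sum_jS_{j,i}^2$. Then $\Phi$ is non-negative, $A$ is predictable and non-decreasing, both vanish at 0, and $\Phi-A$ is a supermartingale. Under these conditions, Lenglart's inequality [14] gives $\mathbb E\sqrt{\Phi_\tau}\le3\,\mathbb E\sqrt{A_\tau}$.

By the inequalities of Cauchy–Schwarz and Doob, and by Wald's identity,
$$
\mathbb E\sqrt{A_\tau}\le\sigma\,(\mathbb E\tau)^{1/2}\Big(\sum_j\mathbb E\max_{i\le\tau}S_{j,i}^2\Big)^{1/2}\le2\sqrt K\,\sigma^2\,\mathbb E\tau .
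$$
Since $\max_j(S_{j,\tau}-1)^+\le\sqrt{\Phi_\tau}$, this proves (b). □
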